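\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,mathrsfs,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{cond}{Condition}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\RR}{\mathbb{R}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\event}{\mathscr{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Genuine Bayesian inference on a L\'evy density\\ under discrete sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The L\'evy density governs how often a L\'evy process jumps and by how much. Because the likelihood of a discrete sample is intractable, Bayesian rate theory for this density has been confined to special families, and Gibbs posteriors have been proposed as a substitute. We analyze the genuine Bayesian posterior for general L\'evy processes, on a window away from the origin, with the drift, the volatility and all other jumps as nuisance parameters. Suppose there are $n$ observations at spacing $\Delta$. If $n\Delta^2$ is bounded, then the posterior concentrates adaptively at the minimax rate, up to a logarithm, for every nuisance prior on a broad class, even a misspecified one. With about $K$ basis functions, it merges in total variation with an explicit Gibbs posterior when $n\Delta^2K\to0$, and this threshold is sharp. With a rich nuisance prior, the adaptive near-minimax rate persists when $n\Delta^s$ is bounded for some $s<\alpha+3/2$, where $\alpha$ is the unknown smoothness. No method can go beyond that exponent. In both regimes we also obtain credible intervals with exact asymptotic coverage.
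\end{abstract}

\section{Introduction}
\label{S:intro}

Models for asset prices have to allow for sudden moves as well as continuous fluctuation, and L\'evy processes are the simplest that do both. The jumps of such a process $X$ are described by its {\em L\'evy density} $\psi$: jumps with size in a set $A$ arrive at rate $\int_A\psi$. We consider inference on $\psi$ over a window $D$ away from the origin. The data are $n$ observations of $X$ at spacing $\Delta$, where $\Delta\to0$ and the horizon $T=n\Delta$ tends to infinity.

A Bayesian meets two difficulties here. First, the law of an increment is known only through its characteristic function. Second, that law also depends on the drift, the volatility and the jumps outside $D$. This nuisance parameter is infinite-dimensional and need not be smooth. General posterior concentration theory \citep{ggv2000} treats all unknowns together, so the rate it offers for $\psi$ is limited by the complexity of the nuisance.

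\citet{wang2021} avoid both difficulties with a {\em Gibbs posterior}, in which an empirical loss takes the place of the negative log-likelihood. They obtain adaptive concentration at nearly the minimax rate when $n\Delta^{5/3}=O(1)$, and they regard a proper Bayesian analysis as unavailable in this generality. This raises three questions. Does the genuine posterior work? Is it close to some Gibbs posterior, and if so, for which loss and learning rate? And is anything lost by giving up the likelihood?

We answer these questions for log-spline priors on $\psi$ and smoothness $\alpha\geq1$. The answers depend on $n\Delta^2$, which is the order of the number of sampling intervals containing two large jumps.

When $n\Delta^2$ is bounded, the nuisance prior hardly matters. For {\em every} prior on a broad class of nuisance parameters, the genuine posterior attains the minimax rate $T^{-\alpha/(2\alpha+1)}$ adaptively, up to a logarithm (Theorem~\ref{thm:rate1}). The true nuisance need not be in the prior's support, or even in that class. With $K$ knot intervals, all of these posteriors are within total variation distance $O_\prob\{(n\Delta^2K)^{1/2}\}$ of one explicit Gibbs posterior, which has Poisson loss and learning rate one. If $n\Delta^2K\to\infty$, the distance can tend to one (Theorem~\ref{thm:merge}).

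When $n\Delta^2$ is large, the likelihood corrects the discretization bias by itself. With a rich nuisance prior, the posterior remains nearly minimax as long as $n\Delta^s=O(1)$ for some $s<\alpha+3/2$ (Theorem~\ref{thm:rate2}). This is the main result. It needs no smoothness of the nuisance, and the exponent $\alpha+3/2$ is the limit for any method. Finally, in both regimes, credible intervals for spline functionals have the correct asymptotic coverage and the same asymptotic length as if the whole path had been observed (Theorem~\ref{thm:bvm}).

The proofs rest on one observation. Given the unobserved jumps in $D$, the posterior for $\psi$ is explicit and free of the nuisance. We show that the jumps {\em imputed by the posterior} have nearly the same sufficient statistics as the true jumps, even when the nuisance is learned slowly or not at all.

Section~\ref{S:background} describes the model and earlier work, and Section~\ref{S:posteriors} defines the two posteriors. The results are in Section~\ref{S:theory}. Sections~\ref{S:practical} and~\ref{S:discuss} comment on computation and on limitations. All proofs are in the Appendices.

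\section{Background}
\label{S:background}

\subsection{Model}

Let $D=[a,b]$ with $0<a<b$; negative windows are handled by reflection. Suppose the L\'evy measure of $X$ has a bounded density $\psi$ on $D$. By the L\'evy--It\^o decomposition, $X$ is the sum of its jumps with size in $D$ and an independent L\'evy process $Z$. The triplet $\eta=(\mu,\sigma,\nu)$ of $Z$ is the nuisance parameter. It satisfies $\nu(D)=0$, and $Z$ has characteristic exponent
\[
u\mapsto \mathrm{i}\mu u-\tfrac12\sigma^2u^2+\int(e^{\mathrm{i}ux}-1-\mathrm{i}ux1_{|x|\leq1})\,\nu(dx).
\]
The {\em size} of a triplet is $|\eta|=|\mu|+\sigma^2+\int(1\wedge x^2)\,\nu(dx)$.

The observed increments $Y=(Y_1,\ldots,Y_n)$ can therefore be written as
\[
Y_i=Z_i+\sum_{x\in J_i}x.
\]
Here $Z_i$ has the law $q_\eta$ of $Z(\Delta)$, $J_i$ is a Poisson process on $D$ with intensity $\Delta\psi$, and all of these are independent. We write $\prob_{\psi,\eta}$ and $\E_{\psi,\eta}$ for this model. Point processes are treated as counting measures, so $J=\sum_iJ_i$ collects all the jumps in $D$, $|J_i|$ is the number of points of $J_i$, and $J(f)=\int f\,dJ$. The observable stand-in for $J$ is
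\[
\hat J=\sum_{i:\,Y_i\in D}\delta_{Y_i}.
\]
The true parameter $(\psi^\star,\eta^\star)$ is fixed. We write $\prob$ and $\E$ for the true law, $q^\star=q_{\eta^\star}$, and $J^\star$ for the true jumps. Functions on $D$ are extended by zero, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(D)$.

\subsection{Existing approaches}

Projection estimators use $T^{-1}\hat J(f)$ to estimate $\langle f,\psi^\star\rangle$. \citet{fl2009} showed that they attain the rate $T^{-\alpha/(2\alpha+1)}$, which is minimax even under continuous observation. \citet{uk2011} obtained adaptive versions when $n\Delta^2=O(1)$. Spectral estimators invert the characteristic function instead and can handle coarser sampling \citep{nr2009,kr2010,nrst2016}. The Gibbs posterior of \citet{wang2021} is built on the least squares loss behind the projection estimator. For Gibbs posteriors in general, see \citet{bissiri2016} and, for recent rate theory, \citet{mildner2026}.

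Results on the genuine posterior are narrower. For compound Poisson processes, \citet{gms2015,gms2018} give concentration rates, and \citet{ns2019} give nearly optimal rates and Bernstein--von Mises theorems. Consistency without rates was proved by \citet{bgss2019} for gamma-type subordinators and by \citet{ksj2019} for jump diffusions. \citet{mariucci2016} proved Le Cam equivalence of discrete and continuous observation for pure-jump models with prescribed behavior near the origin, but this does not describe a given posterior at a given truth. To our knowledge, no concentration rate for the genuine posterior of a L\'evy density is available with an unknown Brownian component or unknown infinite activity.

Several of our tools are borrowed. Conditioning on latent jumps is data augmentation \citep{tw1987}, which \citet{gms2018} and \citet{bgss2019} use for computation. Lemma~\ref{lem:transfer} is an instance of remote contiguity \citep{kleijn2021}. The test functions in Lemma~\ref{lem:deconv} come from the linearization of spectral estimators in \citet{nicklreiss2012} and \citet{nrst2016}. Our small-time bounds separate large from small jumps as in \citet{flh2009}.

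\section{Bayes and Gibbs posterior distributions}
\label{S:posteriors}

Fix integers $r\geq3$ and $K_0\geq1$, and let
\[
\K_n=\{K_0,2K_0,4K_0,\ldots\}\cap[1,T^{1/3}].
\]
For $K\in\K_n$, let $\S_K$ be the splines of order $r$ whose simple knots divide $D$ into $K$ equal intervals. These spaces are nested. Let $f_{K1},\ldots,f_{K,K+r-1}$ be the usual B-spline basis, with $f_{K1}(a)=1$. There is a constant $c_r$ such that every $h=\sum_k\theta_kf_{Kk}$ satisfies $\|h\|_\infty\leq\max_k|\theta_k|\leq c_r\|h\|_\infty$. Moreover, a H\"older function of order $\alpha\leq r$ is within $O(K^{-\alpha})$ of $\S_K$ in supremum norm \citep{deboor2001}.

Given the {\em complexity index} $K$, the prior $\Pi$ sets $\psi=e^h$, with coefficients $\theta_k$ independent and uniform on $[-B,B]$. The {\em fixed-$K$ prior} uses a deterministic $K\in\K_n$, which may grow with $n$. The {\em hierarchical prior} draws $K$ from
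\[
\tilde\pi(K)\propto\exp(-K\log^\gamma K),\qquad K\in\K_n,
\]
where $\gamma\geq1$. Independently, $\eta$ has a prior $\Lambda$, which may depend on $n$.

Let $\Q$ be the resulting joint law of the parameters, the latent jumps and $Y$. The genuine posterior is $\Pi_n=\Q(\cdot\mid Y)$. In Section~\ref{SS:case1} the increments have continuous positive densities, and we use the version given by Bayes's formula. In Section~\ref{SS:case2} the model need not be dominated, and any version may be used.

For a finite measure $j$ on $D$, define
\[
G(dh\mid j)\propto e^{\ell_j(h)}\,\Pi(dh),\qquad \ell_j(h)=j(h)-T\int_De^h.
\]
Since $(\eta,Z)$ is independent of $(\psi,J_1,\ldots,J_n)$ under $\Q$, the conditional law of $\psi$ given the latent jumps and $Y$ is $G(\cdot\mid J)$. Hence the marginal posterior for $\psi$ is
\begin{equation}
\label{eq:mix}
\Pi_n^\psi=\int G(\cdot\mid J)\,d\Pi_n.
\end{equation}
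Our Gibbs posterior is $G_n=G(\cdot\mid\hat J)$. Equivalently, $G_n(d\psi)\propto e^{-TR_n(\psi)}\,\Pi(d\psi)$, with empirical risk
\[
R_n(\psi)=\int_D\psi-\frac1T\sum_{i:\,Y_i\in D}\log\psi(Y_i).
\]
It involves neither the nuisance parameter nor an adjustable learning rate.

\section{Posterior asymptotics}
\label{S:theory}

\subsection{Setup and objectives}

Throughout, $\Delta\to0$, $T\to\infty$, and the following condition is in force.

\begin{cond}
\label{cond:truth}
\mbox{}
\begin{enumerate}
\item $h^\star=\log\psi^\star$ is H\"older of order $\alpha\in[1,r]$ on $D$, and $c_r\|h^\star\|_\infty<B$.
\item The true L\'evy measure has a bounded density on a neighborhood of $D$.
\end{enumerate}
\end{cond}

This allows any drift, any volatility including zero, and any L\'evy measure away from $D$. The target rate and the corresponding oracle complexity $K_n\in\K_n$ are
\[
\eps_n=\Bigl(\frac{\log^\gamma T}{T}\Bigr)^{\alpha/(2\alpha+1)}\quad\text{and}\quad K_n\asymp\Bigl(\frac{T}{\log^\gamma T}\Bigr)^{1/(2\alpha+1)}.
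\]
The hierarchical prior does not depend on $\alpha$, so concentration at rate $\eps_n$ is adaptive.

\subsection{Case 1: Frequent sampling, arbitrary nuisance prior}
\label{SS:case1}

Put $\tau=\min(a,1)/24$. For $L\geq1$, let $\HH_L$ consist of the $\eta$ with $|\eta|\leq L$ and $\sigma\geq1/L$ whose L\'evy measure has a density satisfying
\[
\nu(x)\geq\frac1{L|x|}\quad(0<|x|\leq\tau),\qquad \nu(x)=v(x)\quad(|x|>\tau,\ x\notin D).
\]
Here $v:\RR\to(0,L]$ is any function with $v(0)\geq1/L$ and $v(x')\leq Lv(x)$ whenever $|x-x'|\leq1$. The lower bounds ensure that an increment outside $D$ can be explained without a jump in $D$. Examples include Brownian motion plus variance--gamma, normal inverse Gaussian or two-sided stable jumps, with the jumps in $D$ removed.

\begin{cond}
\label{cond:case1}
\mbox{}
\begin{enumerate}
\item $n\Delta^2=O(1)$.
\item $\Lambda(\HH_L)=1$ for a fixed $L$.
\end{enumerate}
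\end{cond}

The second part restricts only the prior; $\eta^\star$ need not belong to $\HH_L$. Suprema over $\Lambda$ below range over all priors on $\HH_L$, so data-dependent choices are covered. Probabilities involving them are outer probabilities.

\begin{thm}
\label{thm:merge}
Assume Conditions~\ref{cond:truth} and~\ref{cond:case1}.
\begin{enumerate}
\item[(a)] For the fixed-$K$ prior, $\sup_\Lambda\|\Pi_n^\psi-G_n\|_\TV=O_\prob\{(n\Delta^2K)^{1/2}\}$.
\item[(b)] Suppose the true L\'evy density is bounded away from zero on a neighborhood of $a$, and $L$ is large enough. Then there is an $\eta\in\HH_L$ such that, for $\Lambda=\delta_\eta$ and the fixed-$K$ prior with $n\Delta^2K\to\infty$, we have $\|\Pi_n^\psi-G_n\|_\TV\to1$ in probability.
\item[(c)] For the hierarchical prior, if $n\Delta^2K_n^2\log^\gamma T\to0$, then $\sup_\Lambda\|\Pi_n^\psi-G_n\|_\TV\to0$ in probability.
\end{enumerate}
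\end{thm}

Under the condition $n\Delta^{5/3}=O(1)$ of \citet{wang2021}, we have $n\Delta^2=O(T^{-1/2})$. The two posteriors then merge for every fixed-$K$ prior, and for the hierarchical prior when $\alpha>3/2$. In that regime, every posterior probability concerning $\psi$ can be computed, with vanishing error, without the likelihood.

The concentration rate holds whether or not the posteriors merge.

\begin{thm}
\label{thm:rate1}
Under Conditions~\ref{cond:truth} and~\ref{cond:case1}, with the hierarchical prior, there is a constant $M$ such that
\[
\sup_\Lambda\Pi_n(\|\psi-\psi^\star\|>M\eps_n\ \text{ or }\ K>MK_n)\to0\quad\text{in probability}.
\]
The same holds for $G_n$.
\end{thm}

\citet{wang2021} asked why their adaptive result needed more than $n\Delta^2=O(1)$. With the present loss and prior, and for $\alpha\geq1$, nothing more is needed.

\subsection{Case 2: Coarser sampling, rich nuisance prior}
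\label{SS:case2}

The statistic $T^{-1}\hat J(f)$ generally has a bias of order at least $\Delta$, which eventually exceeds $\eps_n$ as the sampling gets coarser. The genuine posterior removes this bias, provided that the nuisance prior charges neighborhoods of the truth.

\begin{cond}
\label{cond:case2}
\mbox{}
\begin{enumerate}
\item $n\Delta^s=O(1)$ for some $s\in(1,\alpha+3/2)$, and $\log n=O(\log T)$.
\item $\Lambda(|\eta|\leq L)=1$ for a fixed $L$, and
\[
\Lambda(\|q_\eta-q^\star\|_\TV\leq n^{-2})\geq e^{-N},\qquad N=N_n=O\{\min(T,\Delta^{-1})^{1/2}\log^\kappa T\},
\]
for some $\kappa\geq0$.
\item The prior for $\psi$ is hierarchical, with $\gamma>2\kappa+2$.
\end{enumerate}
\end{cond}

\begin{thm}
\label{thm:rate2}
Under Conditions~\ref{cond:truth} and~\ref{cond:case2}, there is a constant $M$ such that
\[
\E\,\Pi_n(\|\psi-\psi^\star\|>M\eps_n\ \text{ or }\ K>MK_n)\to0.
\]
\end{thm}

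The prior mass requirement is far weaker than the usual one, $N\lesssim T\eps_n^2$. For example, when $n\Delta^2=1$ it allows $N\approx T^{1/2}$. A joint analysis of $(\psi,\eta)$ would then suggest only the rate $(N/T)^{1/2}\approx T^{-1/4}$, however smooth $\psi^\star$ is.

This extra room allows one fixed prior to handle nuisance parameters with no smoothness at all. Let $\Lambda_0$ draw $\mu$ uniformly from $[-L,L]$, $\sigma^2$ uniformly from $[0,L]$, and $m\geq0$ from a geometric distribution. Given $m$, it draws weights uniformly from $\{\omega\in[0,\infty)^m:\sum_l\omega_l\leq L\}$, and locations $x_l$ from the Cauchy distribution conditioned to avoid $D$. All draws are independent, and
\[
\nu=\sum_{l=1}^m\frac{\omega_l}{1\wedge x_l^2}\,\delta_{x_l}.
\]

\begin{prop}
\label{prop:prior}
Suppose $|\eta^\star|<L$, $\sigma^\star>0$, and $\int_{|x|>1}e^{c|x|}\,\nu^\star(dx)<\infty$ for some $c>0$. If $n\Delta^2\geq1$, then $\Lambda_0$ satisfies Condition~\ref{cond:case2}.2 with size bound $3L$, with $N\asymp\Delta^{-1/2}\log^3T$, and so with $\kappa=3$.
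\end{prop}

For such processes, Theorems~\ref{thm:rate1} and~\ref{thm:rate2} together cover every sampling scheme with $n\Delta^s=O(1)$ for some $s<\alpha+3/2$.

That exponent is the familiar limit set by Gaussian deconvolution \citep[cf.][]{nr2009,kr2010}. To see this, suppose $\sigma^\star>0$ and $n\Delta^s\asymp1$ with $s>\alpha+3/2$. Add $g(x)=u^{-\alpha}\zeta(x)\cos(ux)$ to $\psi^\star$, where $\zeta$ is a small smooth bump in $(a,b)$ and $u=\Delta^{-1/2-t}$ with $t>0$. The H\"older norm stays bounded. Repeated integration by parts shows that the convolution of $g$ with the $\mathsf N(0,\sigma^{\star2}\Delta/2)$ density has $L_1$ norm $O(\Delta^l)$ for every $l$. By \eqref{eq:duhamel} below, the two laws of $Y$ merge in total variation. Yet $\|g\|\asymp u^{-\alpha}$ exceeds $\eps_n$ by a power of $T$ when $t$ is small. So no method attains $\eps_n$ uniformly over a H\"older neighborhood of $\psi^\star$.

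\subsection{Uncertainty quantification}

Fix a nonzero $f_0\in\S_{K_0}$ and put $\Sigma=\langle f_0^2,\psi^\star\rangle$. For instance, $f_0=1$ makes $\langle f_0,\psi\rangle$ the arrival rate of jumps in $D$.

\begin{thm}
\label{thm:bvm}
Use the hierarchical prior. Assume Condition~\ref{cond:truth} and one of the following:
\begin{enumerate}
\item[(i)] Condition~\ref{cond:case1} holds and $n\Delta^2\to0$;
\item[(ii)] Condition~\ref{cond:case2} holds, $N\log T=o(T^{1/2})$, and $f_0$ vanishes near $a$ and $b$.
\end{enumerate}
Then the posterior law of $T^{1/2}\{\langle f_0,\psi\rangle-T^{-1}J^\star(f_0)\}$ converges weakly to $\mathsf N(0,\Sigma)$ in probability. Equal-tailed credible intervals for $\langle f_0,\psi^\star\rangle$ have asymptotically nominal coverage. Under (i), both statements also hold for $G_n$.
\end{thm}

The center $T^{-1}J^\star(f_0)$ is the estimator one would use with the full path in hand. For the prior $\Lambda_0$, the requirement on $N$ in (ii) holds when $n\Delta^2/\log^8T\to\infty$.

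\section{Practical implementation}
\label{S:practical}

Where Theorem~\ref{thm:merge} gives merging, it suffices to simulate from $G_n$. Given $K$, its log-density on the cube $[-B,B]^{K+r-1}$ is, up to a constant,
\[
\sum_k\theta_k\hat J(f_{Kk})-T\int_D\exp\Bigl(\sum_k\theta_kf_{Kk}\Bigr).
\]
This is strongly concave with a banded Hessian, and it uses the data only through the numbers $\hat J(f_{Kk})$. The hierarchical version is a mixture of $O(\log T)$ such distributions. Theorem~\ref{thm:rate2} concerns the exact posterior, and we make no claim about the cost of computing it.

\section{Discussion}
\label{S:discuss}

Under frequent sampling, a suitably chosen Gibbs posterior asymptotically equals the Bayesian answer, simultaneously for all nuisance priors on $\HH_L$. Under coarser sampling, the genuine posterior remains nearly optimal up to the exponent at which all methods fail.

The results have some limitations. They require $\alpha\geq1$ and a known bound on $|\log\psi^\star|$. The two sampling ranges are covered by different nuisance priors. The logarithmic factor in Theorem~\ref{thm:rate2} has not been optimized, and we do not know whether $\gamma=1$ suffices there. Sharpness of the merging threshold is proved only for the fixed-$K$ prior. Finally, Theorem~\ref{thm:bvm} is restricted to functionals shared by all the sieves. Some restriction is to be expected, since hierarchical priors can bias general linear functionals \citep{rr2012}.

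\appendix

\section{Proofs of the theorems}

\subsection{Notation and common lemmas}

All lemmas are proved in Appendix~\ref{S:lemmas}, and $n$ is always taken large. Constants $c,C>0$ may depend on the true process and on the fixed quantities in the priors and conditions. They do not depend on $n$, on $K$, or on a parameter $(\psi,\eta)$ allowed by the prior. Complexity indices range over $\K_n$. For a signed measure $j$ on $D$, put
\[
\|j\|_K=\sup\{|j(f)|:f\in\S_K,\ \|f\|\leq1\},\qquad e_K(j)=\|T^{-1}j-\psi^\star dx\|_K.
\]
By equivalence of norms on polynomials, every $f\in\S_K$ satisfies
\begin{equation}
\label{eq:inverse}
\sup_I|f^{(l)}|\leq CK^{l+1}\int_I|f|,\qquad l=0,1,2,
\end{equation}
on each knot interval $I$. For $\|f\|\leq1$ it follows that
\begin{equation}
\label{eq:spline}
\begin{gathered}
\|f\|_\infty\leq CK^{1/2},\qquad\|f'\|_\infty\leq CK^{3/2},\qquad\|f'\|\leq CK,\\
\int_\RR\{f(x+z)-f(x)\}^2\,dx\leq CK(|z|\wedge1).
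\end{gathered}
\end{equation}
Derivatives are taken inside $D$. The last integral is at most $\min\{4,\ z^2\|f'\|^2+2|z|\|f\|_\infty^2\}$, which gives the stated bound.

Fix $h^\circ\in\S_{K_n}$ with $\|h^\circ-h^\star\|_\infty\leq C\eps_n$. Note that $T\eps_n^2\asymp K_n\log^\gamma T$, that $\log K\asymp\log T$ for $K\geq K_n$, and that $\|\psi-\psi^\star\|\asymp\|h-h^\star\|$. By Condition~\ref{cond:truth}, the coefficients of $h^\circ$ stay away from $\pm B$. Perturbing each by at most $\eps_n$ shows that the hierarchical prior satisfies
\begin{equation}
\label{eq:mass}
\Pi(K=K_n,\ \|h-h^\circ\|_\infty\leq\eps_n)\geq e^{-CT\eps_n^2}.
\end{equation}

The first lemma is deterministic.

\begin{lem}
\label{lem:G}
For the hierarchical prior, there are constants $c_0,C$ with the following property. Given $\bar K\geq K_n$ and a finite measure $j$, put
\[
\delta(j)=\max_{K_n\leq K\leq\bar K}\{e_K(j)-c_0(KT^{-1}\log^\gamma T)^{1/2}\}_+.
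\]
Then
\[
G\bigl(K\leq\bar K,\ \|h-h^\star\|^2+T^{-1}K\log^\gamma K>C\{\eps_n^2+\delta(j)^2\}\bigm|j\bigr)\leq e^{-T\eps_n^2}.
\]
For the fixed-$K$ prior with $K\to\infty$, uniformly in $j$,
\[
G\bigl(\|h-h^\star\|^2>C\{K^{-2\alpha}+KT^{-1}\log T+e_K(j)^2\}\bigm|j\bigr)\to0.
\]
\end{lem}

Increments close to an endpoint of $D$ are ambiguous. To keep track of them, let
\[
d(y)=\min(|y-a|,|y-b|),\qquad\rho(y)=\min\{1,\Delta/d(y)^2\}\,1_{|y|>\tau/2}.
\]

\begin{lem}
\label{lem:small}
Let $q$ be the law at time $\Delta$ of a L\'evy process whose triplet has bounded size.
\begin{enumerate}
\item[(a)] $\int(1\wedge z^2)\,q(dz)\leq C\Delta$, and for $y\in D$,
\[
\Bigl|\int_{|z|<d(y)}z\,q(dz)\Bigr|+\int_{|z|\geq d(y)}(|z|\wedge1)\,q(dz)\leq C\{\Delta\rho(y)\}^{1/2}.
\]
\item[(b)] If all jumps are at most $\tau$ in absolute value, then $q(|z|\geq t)\leq C\Delta^{t/(2\tau)}$ for all $t>0$.
\item[(c)] If there are no jumps in $D$, then $q(D)\leq C\{\Delta^2+q(\rho)\}$, and $q(D_0)\leq C\Delta^2$ for each fixed compact $D_0\subset(a,b)$.
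\item[(d)] For intervals $I$ in a fixed neighborhood of $D$, $\prob(Y_1\in I)\leq C\Delta(|I|+\Delta)$. Moreover,
\[
\E\rho(Y_1)+q^\star(D)\leq C\Delta^{3/2},\qquad\E\{\rho(Y_1)^{1/2}1_D(Y_1)\}\leq C\Delta^{3/2}\log(1/\Delta).
\]
\end{enumerate}
\end{lem}

\begin{lem}
\label{lem:bern}
Let $\xi_i(f)=\xi(f;J_i,Y_i)$ be linear in $f\in\S_K$. Suppose that $|\xi_1(f)|\leq CK^{1/2}(1+|J_1|)$ and $n\E_{\psi,\eta}\xi_1(f)^2\leq V$ whenever $\|f\|\leq1$. Then, for $x\geq K$, with $\prob_{\psi,\eta}$-probability at least $1-e^{-x}$,
\[
\sup_{\|f\|\leq1}\Bigl|\sum_i\{\xi_i(f)-\E_{\psi,\eta}\xi_i(f)\}\Bigr|\leq C\{(V+T\Delta K)x\}^{1/2}+CK^{1/2}x.
\]
In particular, if $K\Delta\leq1$, then with $\prob$-probability at least $1-2e^{-K}$,
\begin{equation}
\label{eq:eK}
e_K(J^\star)\leq C(K/T)^{1/2},\qquad e_K(\hat J)\leq C(K/T)^{1/2}+C(K\Delta)^{1/2}.
\end{equation}
\end{lem}

\subsection{Proofs of Theorems~\ref{thm:merge} and~\ref{thm:rate1}}

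The key to Case~1 is that every parameter value imputes nearly the same jumps.

\begin{lem}
\label{lem:impute}
Let $W=\max_KK^{-1/2}\|J-\hat J\|_K$. Under Condition~\ref{cond:case1}, there are statistics $U_n=O_\prob(1)$ such that, with $\prob$-probability tending to one,
\[
\E_{\psi,\eta}(W\mid Y)\leq U_nT\Delta^{1/2}
\]
simultaneously for all $\eta\in\HH_L$ and all $\psi$ in the support of either prior.
\end{lem}

\begin{lem}
\label{lem:sharp}
In the setting of Theorem~\ref{thm:merge}(b), there is an $\eta\in\HH_L$ such that, with $\prob$-probability tending to one, $\E_{\psi,\eta}\{(J-\hat J)(f_{K1})\mid Y\}\geq cT\Delta^{1/2}$ for all $\psi$ in the support of the prior.
\end{lem}

Averaging Lemma~\ref{lem:impute} over the posterior of $(\psi,\eta)$ gives
\begin{equation}
\label{eq:W}
\sup_\Lambda\int W\,d\Pi_n=O_\prob(T\Delta^{1/2}).
\end{equation}

{\em Theorem~\ref{thm:rate1}.} Take $\bar K=\max\K_n$. By \eqref{eq:eK} and $T\Delta=O(1)$, with probability tending to one we have $e_K(\hat J)\leq C(K/T)^{1/2}$ for all $K\geq K_n$. Then $\delta(\hat J)=0$. Since $e_K(J)\leq e_K(\hat J)+K^{1/2}W/T$, we also have $\delta(J)=0$ unless $W>\frac12c_0(T\log T)^{1/2}$. By \eqref{eq:W} and Markov's inequality, this exception has vanishing posterior probability, uniformly in $\Lambda$. Lemma~\ref{lem:G} and \eqref{eq:mix} now give the theorem.

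{\em Theorem~\ref{thm:merge}(a).} We use the inequality of \citet{bl1976}: under a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\geq mI$, a linear functional of unit norm has variance at most $1/m$. In $L_2(D)$-orthonormal coordinates on $\S_K$, the Hessian of $-\ell_j$ is at least $Te^{-B}I$ on the support of the prior, for every $j$. With $j_t=(1-t)\hat J+tJ$, it follows that for every measurable $A$,
\[
\Bigl|\frac d{dt}G(A\mid j_t)\Bigr|=\bigl|\mathrm{Cov}_{G(\cdot\mid j_t)}\{1_A,(J-\hat J)(h)\}\bigr|\leq CT^{-1/2}\|J-\hat J\|_K.
\]
So $\|G(\cdot\mid J)-G_n\|_\TV\leq C(K/T)^{1/2}W$. Now apply \eqref{eq:mix} and \eqref{eq:W}.

{\em Theorem~\ref{thm:merge}(b).} Let $S(\theta)$ be the logarithm of the ratio of the Bayes and Gibbs posterior densities. The score of the observed data is the conditional mean of the score of the complete data. Hence, on the event in Lemma~\ref{lem:sharp},
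\[
\partial S/\partial\theta_1=\E_{\psi,\eta}\{(J-\hat J)(f_{K1})\mid Y\}\geq cT\Delta^{1/2}.
\]
For fixed $t>0$, the set $\{|S|\leq t\}$ therefore meets each line in the direction $\theta_1$ in an interval of length at most $Ct/(T\Delta^{1/2})$.

Under $G_n$, the conditional log-density of $\theta_1$ given the other coordinates has second derivative at least $-CT/K$. Start at a point with $|\theta_1|\leq B-(K/T)^{1/2}$ and move a distance $(K/T)^{1/2}$ in a direction of nonnegative slope. The density stays above a constant multiple of its initial value, so that value is at most $C(T/K)^{1/2}$.

The remaining values of $\theta_1$ have vanishing probability under $G_n$. Indeed, $K\to\infty$ here, so Lemma~\ref{lem:G}, \eqref{eq:spline} and \eqref{eq:eK} show that $G_n$ concentrates on
\[
\|h-h^\star\|_\infty\leq CK^{1/2}\{K^{-\alpha}+(KT^{-1}\log T)^{1/2}\}=o(1),
\]
where all coefficients stay away from $\pm B$. Consequently,
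\[
1-\|\Pi_n^\psi-G_n\|_\TV\leq G_n(|S|\leq t)+2e^{-t}\leq Ct(T\Delta K)^{-1/2}+o_\prob(1)+2e^{-t}.
\]
Let $n\to\infty$ and then $t\to\infty$.

{\em Theorem~\ref{thm:merge}(c).} When $\delta(J)=\delta(\hat J)=0$, both $G(\cdot\mid J)$ and $G_n$ give mass at least $1-e^{-T\eps_n^2}$ to $\{K\leq CK_n,\ \|h-h^\circ\|\leq C\eps_n\}$. Their density ratio is proportional to $\exp\{(J-\hat J)(h-h^\circ)\}$, and on that set the exponent is at most $CK_n^{1/2}\eps_nW$ in absolute value. By \eqref{eq:W}, the posterior mean of this bound is
\[
O_\prob\{(n\Delta^2K_n^2\log^\gamma T)^{1/2}\}=o_\prob(1),
\]
uniformly in $\Lambda$. The claim follows from \eqref{eq:mix}. \qed

\subsection{Proof of Theorem~\ref{thm:rate2}}

By Condition~\ref{cond:case2}.1 and $\alpha\geq1$, the quantity $T\eps_n^2$ is smaller than $\min(T,\Delta^{-1})^{1/2}$ by a power of $T$. We may therefore enlarge $N$ so that $N\geq T\eps_n^2$. This also preserves assumption~(ii) of Theorem~\ref{thm:bvm}, and it makes $N$ at least a power of $n$.

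Consider the experiment in which the true path is generated and then $(K,\psi,\eta,J)$ is drawn from $\Pi_n$. ``With high probability'' means with probability tending to one in this experiment. The next lemma lets us study the posterior draw by computing under the model.

\begin{lem}
\label{lem:transfer}
There is a constant $C_1$ such that $\Q(\event_n)\leq e^{-C_1N}$ implies $\E\,\Pi_n(\event_n)\to0$, for any events $\event_n$ concerning the parameters, the latent jumps and $Y$. Also, $\Q$-null sets of data have $\prob$-probability tending to zero.
\end{lem}

Let $\varphi_{\psi,\eta}=e^{\Delta\Phi_{\psi,\eta}}$ be the characteristic function of an increment, and let $\varphi^\star=e^{\Delta\Phi^\star}$ be the true one. All these exponents are bounded by $C(1+u^2)$. Put
\[
w=C_2\Delta^{1/2},\qquad\bar w=C_3w\log^2T.
\]
Here $C_2$ is so large that $|\Delta\Phi|\leq1/4$ on $[-1/w,1/w]$ for all the exponents, and $C_3$ is chosen in the proof of the next lemma.

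\begin{lem}
\label{lem:deconv}
There are linear maps $f\mapsto F$ and $f\mapsto g$, depending on $n$ and the truth but not on the data, with the following properties. Let $f\in\S_K$ with $\|f\|\leq1$, and let $(\psi,\eta)$ be allowed by the prior or equal to the truth.
\begin{enumerate}
\item[(a)] $\|F\|_\infty\leq CK^{1/2}$ and $\|f-g\|^2\leq CK\bar w$.
\item[(b)] $n\E_{\psi,\eta}\{J_1(f)-F(Y_1)\}^2\leq CK\{T\bar w+n\E_{\psi,\eta}\rho(Y_1)\}$.
\item[(c)] If $|\varphi_{\psi,\eta}-\varphi^\star|^2\leq CN/n$ on $[-1/w,1/w]$ outside a set of Lebesgue measure at most $2/n$, then
\[
|n\E_{\psi,\eta}F(Y_1)-n\E F(Y_1)-T\langle g,\psi-\psi^\star\rangle|\leq C'K^{1/2}N\log T.
\]
\end{enumerate}
If $f$ is fixed and vanishes near $a$ and $b$, then $\|f-g\|^2\leq C\Delta$, and the bound in (b) can be replaced by $CT\Delta$.
\end{lem}

Let $\bar K$ be the largest index with $\bar K\log^\gamma\bar K\leq CN$. For large $C$, we have $\bar K\geq K_n$ and $\Pi(K>\bar K)\leq e^{-C_1N}$. By Lemma~\ref{lem:transfer}, the drawn complexity index is at most $\bar K$ with high probability. Also $\bar K\leq N$ and
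\begin{equation}
\label{eq:Kw}
\bar K\bar w\leq C\log^{\kappa+2-\gamma}T\to0.
\end{equation}

For large $C$, each of the following statements fails with $\prob_{\psi,\eta}$-probability at most $e^{-C_1N}$, uniformly in $(\psi,\eta)$.
\begin{enumerate}
\item $n\E_{\psi,\eta}\rho(Y_1)\leq2\sum_i\rho(Y_i)+CN$.
\item For all $K\leq\bar K$ and all $f\in\S_K$ with $\|f\|\leq1$,
\begin{multline*}
\Bigl|J(f)-\sum_iF(Y_i)-T\langle f,\psi\rangle+n\E_{\psi,\eta}F(Y_1)\Bigr|\\
\leq C[KN\{T\bar w+n\E_{\psi,\eta}\rho(Y_1)\}]^{1/2}+CK^{1/2}N.
\end{multline*}
\item The empirical characteristic function $\hat\varphi$ satisfies $|\hat\varphi-\varphi_{\psi,\eta}|^2\leq CN/n$ on $[-1/w,1/w]$, outside a set of measure at most $1/n$.
\end{enumerate}
The first is Bernstein's inequality. The second follows from Lemmas~\ref{lem:bern} and~\ref{lem:deconv}, with a union bound over $K$. For the third, Hoeffding's inequality and Fubini's theorem bound the expected measure of the exceptional set by $8w^{-1}e^{-CN/4}$, and Markov's inequality applies.

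By Lemma~\ref{lem:transfer}, all three statements hold with high probability for the posterior draw. They also hold with high probability for $(\psi^\star,\eta^\star,J^\star)$, with the same data $Y$. By Lemma~\ref{lem:small}(d) and Bernstein's inequality, $\sum_i\rho(Y_i)\leq C(T\Delta^{1/2}+N)$ with high probability. Statement~1 then gives $n\E_{\psi,\eta}\rho(Y_1)\leq C(T\bar w+N)$. The two instances of statement~3 give the hypothesis of Lemma~\ref{lem:deconv}(c).

Now subtract the two instances of statement~2. The term $\sum_iF(Y_i)$ cancels, and Lemma~\ref{lem:deconv}(c) leaves
\begin{equation}
\label{eq:key}
|J(f)-J^\star(f)|\leq T|\langle f-g,\psi-\psi^\star\rangle|+CK^{1/2}\{(NT\bar w)^{1/2}+N\log T\}.
\end{equation}
By Lemma~\ref{lem:deconv}(a) and \eqref{eq:Kw}, the first term is $o(T)\|\psi-\psi^\star\|$. The second is at most $C(KT)^{1/2}\log^{\kappa+1}T$. With \eqref{eq:eK}, this gives, with high probability,
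\[
e_K(J)\leq C(K/T)^{1/2}\log^{\kappa+1}T+o(1)\|\psi-\psi^\star\|,\qquad K_n\leq K\leq\bar K,
\]
where the $o(1)$ is deterministic. Since $\gamma>2\kappa+2$, we conclude that $\delta(J)\leq o(1)\|\psi-\psi^\star\|$.

On the other hand, outside a $\Q$-null set of data, the draw of $\psi$ given $J$ has law $G(\cdot\mid J)$. Lemma~\ref{lem:G} holds for every $j$, so with high probability the draw satisfies
\[
\|\psi-\psi^\star\|^2+T^{-1}K\log^\gamma K\leq C\{\eps_n^2+\delta(J)^2\}\leq C\eps_n^2+o(1)\|\psi-\psi^\star\|^2.
\]
Absorbing the last term on the left proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:prior}}

We adapt the moment matching of \citet{gv2001}. Let $\mathfrak n$ be the centered normal density with variance $\varsigma^2=\sigma^{\star2}\Delta/2$. Put $\Gamma(dx)=(1\wedge x^2)\,\nu(dx)$ and
\[
H_x=\frac{\mathfrak n(\cdot-x)-\mathfrak n+x1_{|x|\leq1}\mathfrak n'}{1\wedge x^2}\in L_1(\RR).
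\]
Suppose $\sigma^2\geq\sigma^{\star2}/2$, and interpolate linearly between $(\mu,\sigma^2,\nu)$ and the true values. Every law along this path has $\mathfrak n$ as a convolution factor. Differentiating its characteristic function along the path gives
\begin{equation}
\label{eq:duhamel}
\|q_\eta-q^\star\|_\TV\leq\Delta\Bigl\|-(\mu-\mu^\star)\mathfrak n'+\tfrac12(\sigma^2-\sigma^{\star2})\mathfrak n''+\int H_x\,(\Gamma-\Gamma^\star)(dx)\Bigr\|_{L_1}.
\end{equation}
This inequality does not use $\nu(D)=0$.

For $|x|\leq1$ we have $H_x=\int_0^1(1-t)\mathfrak n''(\cdot-tx)\,dt$. Since $\|\mathfrak n^{(l)}\|_{L_1}\leq\varsigma^{-l}(l!)^{1/2}$, it follows that
\[
\|\partial_x^lH_x\|_{L_1}\leq2\varsigma^{-l-2}\{(l+2)!\}^{1/2}
\]
on $[-1,1]$, and likewise on its complement.

Discard the part of $\Gamma^\star$ outside $[-C\log n,C\log n]$, which has mass at most $n^{-3}$ for large $C$. Partition this interval, with $D$ removed, into cells with lengths in $[\varsigma/4,\varsigma/2]$ that do not straddle $\pm1$. Let $l=\lceil5\log n\rceil$. By Carath\'eodory's theorem, $\Gamma^\star$ can be replaced on each cell by a measure with at most $l+1$ atoms in that cell and the same moments of orders $0,\ldots,l-1$. By Taylor's formula, the resulting error in \eqref{eq:duhamel} is at most $C(n^{-3}+2^{-l})=o(n^{-2})$.

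The new measure has $m=O(\Delta^{-1/2}\log^2n)$ atoms. Move $\mu^\star$, $\sigma^{\star2}$, each weight and each location by at most $n^{-6}$, keeping the locations in their cells. This adds only $o(n^{-2})$ to the error, and the set of such parameters has $\Lambda_0$-probability at least $e^{-C(m+1)\log n}$. Finally, $n\Delta^2\geq1$ gives $\Delta^{-1}\leq T$ and $n\leq T^2$. \qed

\subsection{Proof of Theorem~\ref{thm:bvm}}

We first show that the imputed jumps satisfy
\begin{equation}
\label{eq:close}
T^{-1/2}\{J(f_0)-J^\star(f_0)\}\to0\quad\text{in probability}.
\end{equation}
Under (i), \eqref{eq:W} shows that $(J-\hat J)(f_0)$ is of order $T\Delta^{1/2}=o(T^{1/2})$. Next, split according to whether the first interval has zero, one or more jumps in $D$. As $f_0$ has bounded variation on $\RR$, Lemma~\ref{lem:small} gives
\[
\E|f_0(Y_1)-J_1^\star(f_0)|\leq C\Bigl\{q^\star(D)+\Delta\int(|z|\wedge1)\,q^\star(dz)+\Delta^2\Bigr\}\leq C\Delta^{3/2}.
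\]
So $(\hat J-J^\star)(f_0)$ is also of order $T\Delta^{1/2}$. Under (ii), repeat the derivation of \eqref{eq:key} using the last sentence of Lemma~\ref{lem:deconv}. With Theorem~\ref{thm:rate2}, this gives, with high probability,
\[
|J(f_0)-J^\star(f_0)|\leq C\{T\Delta^{1/2}\eps_n+(NT\Delta)^{1/2}+N\log T\}.
\]
The bound is $o(T^{1/2})$ because $T\eps_n^2\leq N$ and $N\Delta\to0$. This proves \eqref{eq:close}.

The rest is the change-of-variables argument of \citet{rr2012} and \citet{cr2015}, applied conditionally on $J$. Let $\zeta_n=CK_n^{1/2}\eps_n\to0$ and $A_n(l)=\{\|h-h^\star\|_\infty\leq l\zeta_n\}$. By Theorem~\ref{thm:rate1} or~\ref{thm:rate2}, together with \eqref{eq:spline} and \eqref{eq:mix}, $G\{A_n(1)\mid J\}\to1$ in probability. Put $S=T^{1/2}\{\langle f_0,\psi\rangle-T^{-1}J(f_0)\}$. For fixed $t$, uniformly on $A_n(2)$,
\[
\ell_J(h-tT^{-1/2}f_0)-\ell_J(h)=tS-t^2\Sigma/2+o(1).
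\]
The function $f_0$ belongs to every $\S_K$, and the coefficients of $h\in A_n(2)$ stay away from $\pm B$. So this translation leaves the prior density unchanged, and
\[
\int_{A_n(2)}e^{tS}\,G(dh\mid J)=e^{t^2\Sigma/2+o(1)}\,G\{A_n(2)-tT^{-1/2}f_0\mid J\}\to e^{t^2\Sigma/2}
\]
in probability, since the translated set contains $A_n(1)$. Thus the law of $S$ given $J$ converges weakly to $\mathsf N(0,\Sigma)$ in probability. Averaging over $J$ and using \eqref{eq:close} proves the first claim. Under (i), the same argument with $\hat J$ in place of $J$ handles $G_n$.

Each posterior quantile is therefore $T^{-1}J^\star(f_0)+z(\Sigma/T)^{1/2}+o_\prob(T^{-1/2})$, with $z$ the matching standard normal quantile. Coverage follows from the central limit theorem for the Poisson integral $J^\star(f_0)$. \qed

\section{Proofs of the lemmas}
\label{S:lemmas}

\subsection{Proof of Lemma~\ref{lem:G}}

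Let $h\in\S_K$ with $K\leq\bar K$. Put $f=h-h^\circ$ and $K'=K\vee K_n$, so that $f\in\S_{K'}$. Then
\[
\frac{\ell_j(h)-\ell_j(h^\circ)}T=\Bigl\{\frac{j(f)}T-\langle f,\psi^\star\rangle\Bigr\}+\langle f,\psi^\star-e^{h^\circ}\rangle-\int_De^{h^\circ}(e^f-1-f).
\]
The last integral is of exact order $\|f\|^2$, because $\|f\|_\infty\leq2B$. The right side therefore lies between
\[
-C\{\|f\|^2+e_{K'}(j)^2+\eps_n^2\}\quad\text{and}\quad-c\|f\|^2+C\{e_{K'}(j)^2+\eps_n^2\}.
\]
By the definition of $\delta(j)$,
\[
Te_{K'}(j)^2\leq2T\delta(j)^2+Cc_0^2(T\eps_n^2+K\log^\gamma K).
\]
Choose $c_0$ so that the last term contributes at most $\frac14K\log^\gamma K$ to the upper bound for $\ell_j(h)-\ell_j(h^\circ)$. The lower bound and \eqref{eq:mass} give
\[
\int e^{\ell_j(h)-\ell_j(h^\circ)}\,\Pi(dh)\geq e^{-CT\{\eps_n^2+\delta(j)^2\}}.
\]
Since $\sum_K\exp(-\frac12K\log^\gamma K)<\infty$, we obtain
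\[
\int_{K\leq\bar K}\exp\{cT\|h-h^\circ\|^2+\tfrac14K\log^\gamma K\}\,G(dh\mid j)\leq e^{CT\{\eps_n^2+\delta(j)^2\}}.
\]
Markov's inequality gives the first claim. For the second, repeat the argument with a single $K$, with $h^\circ\in\S_K$, and with $\eps_n^2$ replaced by $K^{-2\alpha}+KT^{-1}\log T$. \qed

\subsection{Proof of Lemma~\ref{lem:small}}

(a) Dynkin's formula gives $|q(\zeta)-\zeta(0)|\leq C\Delta$ for each fixed bounded $\zeta$ with two bounded continuous derivatives. Taking $\zeta(z)=z^2/(1+z^2)$ proves the first bound. The Cauchy--Schwarz and Markov inequalities then bound the integral over $|z|\geq d(y)$ by $C\min\{\Delta^{1/2},\Delta/d(y)\}$. For the other integral, take a $\zeta$ equal to $z$ on $|z|\leq b-a$, and note that $\rho\geq c\Delta$ on $D$.

(b) The cumulant generating function at $\lambda$ is at most $C\Delta(|\lambda|+\lambda^2e^{|\lambda|\tau})$. This is bounded at $\lambda=\pm(2\tau)^{-1}\log(1/\Delta)$, so Chernoff's bound applies.

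(c) Let $\nu_\tau$ be the L\'evy measure restricted to $|x|>\tau$, and let $q'$ be the law with those jumps removed. Then
\begin{equation}
\label{eq:split}
q=e^{-\Delta\nu_\tau(\RR)}\sum_{l\geq0}\frac{\Delta^l}{l!}\,q'*\nu_\tau^{*l}.
\end{equation}
By (b), $q'(|z|\geq a/4)\leq C\Delta^3$, and the terms with $l\geq2$ have total mass $O(\Delta^2)$. For $x\notin D$ with $|x|>\tau$, part (a) gives $q'(D-x)\leq C\{\rho(x)+\Delta\}$ and $q'(D_0-x)\leq C\Delta$. Hence
\[
q(D_0)\leq C\Delta^2,\qquad q(D)\leq C\Delta^2+C\Delta\nu_\tau(\rho).
\]
Moreover, $q'(|z|\leq C\Delta^{1/2})\geq1/2$, and $\rho(x+z)\geq c\rho(x)$ for such $z$ and $|x|>\tau$. The term $l=1$ thus gives $q(\rho)\geq c\Delta\nu_\tau(\rho)$, which completes (c).

(d) Apply \eqref{eq:split} to the true process $X$. In the term $l=1$, the L\'evy measure of $I-z$ is at most $C|I|$ when $|z|\leq c$, while $q'(|z|>c)\leq C\Delta$. This proves the first claim. For the expectations, cut the neighborhood into intervals of length $\Delta^{1/2}$ and sum. The region outside it contributes $O(\Delta^2)$ to $\E\rho(Y_1)$. Finally, restricting to $J_1=0$ shows that
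\begin{equation}
\label{eq:qrho}
q_\eta(\rho)\leq C\E_{\psi,\eta}\rho(Y_1),
\end{equation}
so (c) gives the bound on $q^\star(D)$. \qed

\subsection{Proof of Lemma~\ref{lem:bern}}

For $l\geq2$ we have $\E_{\psi,\eta}\{(1+|J_1|)^l;|J_1|\geq2\}\leq Cl!\Delta^2$. Therefore
\[
n\E_{\psi,\eta}|\xi_1(f)|^l\leq Cl!(CK^{1/2})^{l-2}(V+T\Delta K).
\]
Apply Bernstein's inequality on a $\frac12$-net of the unit sphere of $\S_K$ with at most $5^{K+r}$ points. This proves the first claim.

For \eqref{eq:eK}, take $x=K$ and $\xi_i(f)=J_i^\star(f)$ or $f(Y_i)$. In both cases we can take $V=CT$, using Lemma~\ref{lem:small}(d) and \eqref{eq:inverse} in the second. The deviation is at most $C(TK)^{1/2}$ because $K^2\leq T$. It remains to bound the bias of $\hat J$. Split on $|J_1^\star|$ and use that $\psi^\star1_D$ has bounded variation:
\[
|\E f(Y_1)-\Delta\langle f,\psi^\star\rangle|\leq C\|f\|_\infty\Bigl\{q^\star(D)+\Delta\int(|z|\wedge1)\,q^\star(dz)+\Delta^2\Bigr\}\leq CK^{1/2}\Delta^{3/2}.
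\]
\qed

\subsection{Proof of Lemma~\ref{lem:impute}}

Write $q$ and $p$ for the densities of $Z_1$ and $Y_1$ under $(\psi,\eta)$. We use only that $e^{-B}\leq\psi\leq e^B$ and $|\psi'|\leq CT^{1/3}$ on $D$.

{\em Upper bounds on the densities.} In \eqref{eq:split}, condition on the non-Gaussian part of $q'$ and use Lemma~\ref{lem:small}(b). This gives $q'(y)\leq C\Delta^{-1/2}(\Delta^3+e^{-c/\Delta})$ for $|y|\geq a/2$. The terms with $l\geq2$ have density $O(\Delta^2)$, and $\nu_\tau$ vanishes on $D$. Hence
\begin{equation}
\label{eq:upper}
q(y)\leq C\Delta^2+C\Delta\|\nu_\tau\|_\infty\rho(y)\quad(y\in D),\qquad p(y)\leq C\Delta\quad(|y|\geq a/2).
\end{equation}

{\em Lower bounds on the densities.} Let $v_1$ equal the L\'evy density of $X$ on $|x|>\tau$ and equal $1/L$ on $|x|\leq\tau$. Then $v_1\asymp v$ on $\RR$, and $v_1$ is dominated by that L\'evy density. Splitting off a compound Poisson process with L\'evy density $v_1$ gives
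\begin{equation}
\label{eq:split2}
p=e^{-\Delta\int v_1}\sum_{l\geq0}\frac{\Delta^l}{l!}\,p_0*v_1^{*l},
\end{equation}
where $p_0$ satisfies Lemma~\ref{lem:small}(a) and (b). The term $l=1$ shows that
\begin{equation}
\label{eq:lower}
p(y)\geq c\Delta v(y)\geq c\Delta e^{-C|y|},\qquad y\in\RR.
\end{equation}
For $|y|\leq\tau/2$, put $t=|y|+C\Delta^{1/2}$ and split off instead the L\'evy density $(Lt)^{-1}1_{[-t,t]}$, which has mass $2/L$. The remaining process lies in $[-C\Delta^{1/2},C\Delta^{1/2}]$ at time $\Delta$ with probability at least $1/2$. The one-jump term gives
\begin{equation}
\label{eq:lower0}
p(y)\geq c\Delta/(|y|+\Delta^{1/2}),\qquad|y|\leq\tau/2.
\end{equation}

{\em Irregular intervals.} Call $i$ {\em regular} if $Y_i\in D$ and $|J_i|=1$. Put $R_i=0$ for regular $i$, and $R_i=|J_i|+1_D(Y_i)$ otherwise. By \eqref{eq:spline}, the irregular intervals contribute at most $C\sum_iR_i$ to $W$. We claim that
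\begin{equation}
\label{eq:R}
\E_{\psi,\eta}(R_i\mid Y_i=y)\leq C\bar\rho(y),\qquad\bar\rho(y)=\rho(y)+\Delta\{(|y|\wedge1)+\Delta^{1/2}\}.
\end{equation}

For $y\in D$, the case $|J_i|=0$ contributes at most $q(y)/p(y)$, and the case $|J_i|\geq2$ at most $C\Delta^2/p(y)$. So \eqref{eq:R} follows from \eqref{eq:upper} and \eqref{eq:lower}.

For $y\notin D$, summing the Poisson series shows that the left side of \eqref{eq:R} equals $\Delta(\psi*p)(y)/p(y)$. If $|y|\leq\tau/2$, then $(\psi*p)(y)\leq C\Delta$ by Lemma~\ref{lem:small}(a), and \eqref{eq:lower0} applies. Otherwise we use $\psi*v_1\leq Cv_1$, which follows from the ratio condition on $v$. With \eqref{eq:split2} it gives $\psi*p\leq\psi*p_0+Cp$, so
\[
\Delta(\psi*p)(y)/p(y)\leq Ce^{C|y|}p_0\{|z|\geq d(y)\}+C\Delta.
\]
The first term on the right is at most $C\rho(y)$ when $d(y)\leq a/4$, by Lemma~\ref{lem:small}(a). It is at most $C\Delta$ when $d(y)>a/4$, by Lemma~\ref{lem:small}(b). This proves \eqref{eq:R}. By Lemma~\ref{lem:small}(a) and (d), $\sum_i\bar\rho(Y_i)=O_\prob(T\Delta^{1/2})$.

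{\em Regular intervals: the mean.} Let $M_i=J_i-\delta_{Y_i}$ for regular $i$, and $M_i=0$ otherwise. For $y\in D$,
\[
\E_{\psi,\eta}\{M_i(f)\mid Y_i=y\}=\frac{\Delta e^{-\Delta\int\psi}}{p(y)}\int_{y-z\in D}\{f(y-z)-f(y)\}\psi(y-z)q(z)\,dz.
\]
The prefactor is bounded, by \eqref{eq:lower}. For $|z|<d(y)$, the function integrated against $q$ differs from $-zf'(y)\psi(y)$ by at most
\[
Cz^2\int_0^1(|f''|+T^{1/3}|f'|)(y-tz)\,dt.
\]
By Lemma~\ref{lem:small}(a), the linear term and the region $|z|\geq d(y)$ together contribute at most $CK\|f\|_\infty\{\Delta\rho(y)\}^{1/2}$.

By Lemma~\ref{lem:small}(d) and Chernoff's bound, with probability tending to one every subinterval of $D$ of length $T^{-1/3}$ contains at most $CT^{2/3}$ observations. On this event, \eqref{eq:inverse} gives $\sum_{i:Y_i\in D}|f^{(l)}(Y_i-x)|\leq CTK^l\|f\|_{L_1}$ for every shift $x$. Summing over $i$ and using Lemma~\ref{lem:small}(a) and (d), we obtain
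\begin{equation}
\label{eq:mean}
\Bigl|\sum_i\E_{\psi,\eta}\{M_i(f)\mid Y\}\Bigr|\leq U_n'T\Delta K\{\log(1/\Delta)\|f\|_\infty+T^{1/3}\|f\|_{L_1}\},
\end{equation}
where $U_n'=O_\prob(1)$ depends only on the data. Since $K\leq T^{1/3}$ and $T\Delta=O(1)$, this is at most $CU_n'T(\Delta K)^{1/2}$ when $\|f\|\leq1$.

{\em Regular intervals: the fluctuation.} By \eqref{eq:spline}, $\|\delta_x-\delta_y\|_K\leq CK^{3/2}|x-y|$ for $x,y\in D$. So $\E_{\psi,\eta}(\|M_i\|_K^2\mid Y)\leq CK^3\Delta1_D(Y_i)$. Under $\prob_{\psi,\eta}$ the $M_i$ are independent given $Y$, and $\|\cdot\|_K$ is a Euclidean seminorm. On the event above, at most $CT$ observations lie in $D$, so the centered sum has mean norm at most $C(T\Delta K^3)^{1/2}$. Divide by $K^{1/2}$ and sum over the geometric sequence $\K_n$. The result is at most $C(T\Delta)^{1/2}T^{1/3}\leq CT\Delta^{1/2}$. Adding the three contributions proves the lemma. \qed

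\subsection{Proof of Lemma~\ref{lem:sharp}}

Take $\mu=0$, $\sigma=1$ and $\nu(x)=\lambda|x|^{-1}e^{-|x|}1_{x\notin D}$, with $\lambda\in(0,1]$ to be chosen. This $\eta$ belongs to $\HH_L$ for large $L$. The constants below do not depend on $\lambda$.

Uniformly in $\lambda$, $\Delta^{-1/2}Z_1$ converges in law to $\mathsf N(0,1)$. Hence $p(y)\geq c\Delta q_\eta(y-D)\geq c\Delta$ on $D$. Let $I=[a-\Delta^{1/2},a)$. We have $0\leq f_{K1}\leq1$, and $f_{K1}\geq1/2$ on $[a,a+3\Delta^{1/2}]$ because $K\Delta^{1/2}\to0$. So, by \eqref{eq:upper}, for $y\in I$,
\[
\E_{\psi,\eta}\{J_i(f_{K1})\mid Y_i=y\}\geq\frac{c\Delta\,q_\eta([-3\Delta^{1/2},-\Delta^{1/2}])}{p(y)}\geq c.
\]
All other observations outside $D$ contribute nonnegative amounts. For $y\in D$, the irregular cases contribute at least $-C\{\lambda\rho(y)+\Delta\}$, again by \eqref{eq:upper}. The regular cases contribute $o_\prob(T\Delta^{1/2})$ in total, by \eqref{eq:mean} and $\|f_{K1}\|_{L_1}\leq C/K$.

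Under the truth, the one-jump term in \eqref{eq:split} gives $\prob(Y_1\in I)\geq c\Delta^{3/2}$. Also $T\Delta^{1/2}\to\infty$, since $T^2\Delta\geq T\Delta K$. By Chebyshev's inequality, with probability tending to one, $I$ contains at least $cT\Delta^{1/2}$ observations and $\sum_i\rho(Y_i)\leq CT\Delta^{1/2}$. The total is then at least $\{c-C\lambda-o_\prob(1)\}T\Delta^{1/2}$, uniformly in $\psi$. Choose $\lambda$ small. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $A$ be any measurable set of data. By \eqref{eq:mass} and Condition~\ref{cond:case2}.2, the parameters with $\|\psi-\psi^\star\|_\infty\leq C\eps_n$ and $\|q_\eta-q^\star\|_\TV\leq n^{-2}$ have prior probability at least $e^{-CN}$. So one of them satisfies $\prob_{\psi,\eta}(A)\leq e^{CN}\Q(A)$.

The likelihood ratio of the latent jumps under $\psi^\star$ and $\psi$ has second moment $\exp\{T\int_D(\psi^\star-\psi)^2/\psi\}\leq e^{CN}$ under $\psi$. Replacing $\eta$ by $\eta^\star$ changes probabilities by at most $n\cdot n^{-2}$. By the Cauchy--Schwarz inequality,
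\[
\prob(A)\leq\prob_{\psi^\star,\eta}(A)+n^{-1}\leq e^{CN}\Q(A)^{1/2}+n^{-1}.
\]
This proves the claim about null sets. Now take $A=\{\Pi_n(\event_n)>e^{-N}\}$, so that $\Q(A)\leq e^N\Q(\event_n)$ by Markov's inequality. For large $C_1$ we get $\prob(A)\to0$, and hence $\E\,\Pi_n(\event_n)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:deconv}}

{\em Construction.} Write $\mathcal Ff(u)=\int e^{\mathrm{i}ux}f(x)\,dx$. Fix a real even function $\phi$ with $\int\phi=1$, with $\mathcal F\phi$ supported in $[-1,1]$, and with $|\phi^{(l)}(x)|\leq Ce^{-|x|^{1/2}}$ for $l\leq2$. For example, $\mathcal F\phi$ can be a bump function in the Gevrey class of order $3/2$. Put $\phi_w=w^{-1}\phi(\cdot/w)$, and define the real kernel $k$ by $\mathcal Fk=\mathcal F\phi_w/\varphi^\star$. Then $\int k=1$. Set
\[
f_1=f1_{[a+\bar w,\,b-\bar w]},\qquad g=f_1*\phi_w,\qquad F(y)=\int f_1(y+x)k(x)\,dx.
\]

{\em The kernel is concentrated at scale $w$.} The weight $\varpi(x)=\{1+(|x|\wedge1)/w\}^2$ is submultiplicative, so $\|\beta\|_\varpi=\int\varpi\,d|\beta|$ is a Banach algebra norm for convolution of measures. Let $\chi$ be a real Schwartz function with $\mathcal F\chi=1$ on $[-1,1]$. With $(\mu_X,\sigma_X,\Psi)$ the true triplet of $X$, put
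\[
\beta=\Delta\Bigl[-\mu_X\chi_w'+\tfrac12\sigma_X^2\chi_w''+\int\{\chi_w(\cdot-x)-\chi_w+x1_{|x|\leq1}\chi_w'\}\,\Psi(dx)\Bigr].
\]
We have $\|\chi_w^{(l)}\|_\varpi\leq Cw^{-l}$. The integrand has norm at most $C(x^2\wedge1)/w^2$, by Taylor's formula when $|x|\leq w$ and by the triangle inequality otherwise. Hence $\|\beta\|_\varpi\leq C\Delta/w^2\leq C$. Since $\mathcal F\beta=\Delta\Phi^\star$ on the support of $\mathcal F\phi_w$, the kernel $k$ is $\phi_w$ convolved with the convolution exponential of $-\beta$. Therefore
\begin{equation}
\label{eq:k}
\int\{1+(|x|\wedge1)/w\}^2|k(x)|\,dx\leq\|\phi_w\|_\varpi e^{\|\beta\|_\varpi}\leq C.
\end{equation}

{\em Part (a).} The bound on $F$ follows from \eqref{eq:spline} and \eqref{eq:k}. Also $\|f-f_1\|^2\leq CK\bar w$. Minkowski's inequality, $\int k=1$, \eqref{eq:spline} and \eqref{eq:k} then give
\begin{equation}
\label{eq:shift}
\int_\RR\{F(x+z)-f(x)\}^2\,dx\leq CK\{\bar w+(|z|\wedge1)\}.
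\end{equation}
The same calculation with $\phi_w$ in place of $k$, and $z=0$, bounds $\|f-g\|^2$.

{\em Part (b).} Split $\E_{\psi,\eta}\{J_1(f)-F(Y_1)\}^2$ according to $|J_1|$. The case $|J_1|\geq2$ contributes at most $CK\Delta^2$. By \eqref{eq:shift} and Lemma~\ref{lem:small}(a), the case $|J_1|=1$ contributes at most $CK\Delta\bar w$. The case $|J_1|=0$ contributes at most $q_\eta(F^2)$. For $y\notin D$, \eqref{eq:k} gives
\[
F(y)^2\leq CK\Bigl\{\int_{|x|\geq d(y)}|k|\Bigr\}^2\leq CK\{\rho(y)+\Delta^2\}.
\]
By Lemma~\ref{lem:small}(c) and \eqref{eq:qrho}, $q_\eta(F^2)\leq CK\{\Delta^2+\E_{\psi,\eta}\rho(Y_1)\}$. Multiplying by $n$ proves (b).

{\em Part (c).} By Parseval's identity,
\[
\E_{\psi,\eta}F(Y_1)-\E F(Y_1)=\frac1{2\pi}\int_{|u|\leq1/w}\overline{\mathcal Fg(u)}\Bigl\{\frac{\varphi_{\psi,\eta}(u)}{\varphi^\star(u)}-1\Bigr\}\,du.
\]
By the choice of $w$, the expression in braces equals
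\[
\Delta(\Phi_{\psi,\eta}-\Phi^\star)(u)+O\{|\varphi_{\psi,\eta}(u)-\varphi^\star(u)|^2\}.
\]

The linear term contributes $\Delta$ times the difference of the two generators, applied to $g$ and evaluated at zero. Since neither nuisance measure charges $D$, this difference is
\[
\langle g,\psi-\psi^\star\rangle+O\Bigl\{\max_{l\leq2}\sup_{x\notin D}|g^{(l)}(x)|\Bigr\}.
\]
The error is at most $Cw^{-3}\exp\{-(\bar w/w)^{1/2}\}$. It is below $1/T$ for large $C_3$, because $\log(1/\Delta)=O(\log T)$.

For the quadratic term, we use
\[
\int_{|u|\leq1/w}|\mathcal Fg|\leq C\int_{|u|\leq1/w}|\mathcal Ff_1|\leq CK^{1/2}\log T.
\]
On $|u|\leq K$ this follows from the Cauchy--Schwarz inequality. On $|u|>K$, integration by parts gives
\[
|\mathcal Ff_1(u)|\leq|u|^{-1}\{2\|f\|_\infty+|\mathcal F(f'1_{[a+\bar w,b-\bar w]})(u)|\},
\]
and the same inequality with \eqref{eq:spline} completes the bound. The exceptional set of frequencies contributes $O(1/n)$, since $|\mathcal Fg|\leq C$. So the quadratic term is at most $CK^{1/2}(N/n)\log T$. Multiplying by $n$ proves (c).

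{\em A fixed interior function.} If $f$ is fixed and vanishes near $a$ and $b$, then $f_1=f$ for large $n$, and $f$ is Lipschitz on $\RR$. By \eqref{eq:k},
\[
|F(x+z)-f(x)|\leq C\{w+(|z|\wedge1)\},
\]
and similarly $\|f-g\|\leq Cw$. Moreover, $|F|\leq C\Delta$ outside a compact neighborhood $D_0\subset(a,b)$ of the support of $f$, and $q_\eta(D_0)\leq C\Delta^2$ by Lemma~\ref{lem:small}(c). Each of the three cases in the proof of (b) now contributes $O(\Delta^2)$, which gives the bound $CT\Delta$. \qed

\begin{thebibliography}{}

\bibitem[Belomestny et~al., 2019]{bgss2019}
Belomestny, D., Gugushvili, S., Schauer, M., and Spreij, P. (2019).
Nonparametric Bayesian inference for gamma-type L\'evy subordinators.
{\em Communications in Mathematical Sciences}, 17:781--816.

\bibitem[Bissiri et~al., 2016]{bissiri2016}
Bissiri, P.~G., Holmes, C.~C., and Walker, S.~G. (2016).
A general framework for updating belief distributions.
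{\em Journal of the Royal Statistical Society, Series B}, 78:1103--1130.

\bibitem[Brascamp and Lieb, 1976]{bl1976}
Brascamp, H.~J. and Lieb, E.~H. (1976).
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
{\em Journal of Functional Analysis}, 22:366--389.

\bibitem[Castillo and Rousseau, 2015]{cr2015}
Castillo, I. and Rousseau, J. (2015).
A Bernstein--von Mises theorem for smooth functionals in semiparametric models.
{\em The Annals of Statistics}, 43:2353--2383.

\bibitem[de~Boor, 2001]{deboor2001}
de~Boor, C. (2001).
{\em A Practical Guide to Splines}. Springer, revised edition.

\bibitem[Figueroa-L\'opez, 2009]{fl2009}
Figueroa-L\'opez, J.~E. (2009).
Nonparametric estimation for L\'evy models based on discrete-sampling.
{\em IMS Lecture Notes--Monograph Series}, 57:117--146.

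\bibitem[Figueroa-L\'opez and Houdr\'e, 2009]{flh2009}
Figueroa-L\'opez, J.~E. and Houdr\'e, C. (2009).
Small-time expansions for the transition distributions of L\'evy processes.
{\em Stochastic Processes and their Applications}, 119:3862--3889.

\bibitem[Ghosal et~al., 2000]{ggv2000}
Ghosal, S., Ghosh, J.~K., and van~der Vaart, A.~W. (2000).
Convergence rates of posterior distributions.
{\em The Annals of Statistics}, 28:500--531.

\bibitem[Ghosal and van~der Vaart, 2001]{gv2001}
Ghosal, S. and van~der Vaart, A.~W. (2001).
Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities.
{\em The Annals of Statistics}, 29:1233--1263.

\bibitem[Gugushvili et~al., 2015]{gms2015}
Gugushvili, S., van~der Meulen, F., and Spreij, P. (2015).
Nonparametric Bayesian inference for multidimensional compound Poisson processes.
{\em Modern Stochastics: Theory and Applications}, 2:1--15.

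\bibitem[Gugushvili et~al., 2018]{gms2018}
Gugushvili, S., van~der Meulen, F., and Spreij, P. (2018).
A non-parametric Bayesian approach to decompounding from high frequency data.
{\em Statistical Inference for Stochastic Processes}, 21:53--79.

\bibitem[Kappus and Rei{\ss}, 2010]{kr2010}
Kappus, J. and Rei{\ss}, M. (2010).
Estimation of the characteristics of a L\'evy process observed at arbitrary frequency.
{\em Statistica Neerlandica}, 64:314--328.

\bibitem[Kleijn, 2021]{kleijn2021}
Kleijn, B. J.~K. (2021).
Frequentist validity of Bayesian limits.
{\em The Annals of Statistics}, 49:182--202.

\bibitem[Koskela et~al., 2019]{ksj2019}
Koskela, J., Span\`o, D., and Jenkins, P.~A. (2019).
Consistency of Bayesian nonparametric inference for discretely observed jump diffusions.
{\em Bernoulli}, 25:2183--2205.

\bibitem[Mariucci, 2016]{mariucci2016}
Mariucci, E. (2016).
Asymptotic equivalence for pure jump L\'evy processes with unknown L\'evy density and Gaussian white noise.
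{\em Stochastic Processes and their Applications}, 126:503--541.

\bibitem[Mildner, 2026]{mildner2026}
Mildner, T. (2026).
Asymptotics of Gibbs posterior measures on infinite-dimensional hypothesis spaces.
{\tt arXiv:2611.23214}.

\bibitem[Neumann and Rei{\ss}, 2009]{nr2009}
Neumann, M.~H. and Rei{\ss}, M. (2009).
Nonparametric estimation for L\'evy processes from low-frequency observations.
{\em Bernoulli}, 15:223--248.

\bibitem[Nickl and Rei{\ss}, 2012]{nicklreiss2012}
Nickl, R. and Rei{\ss}, M. (2012).
A Donsker theorem for L\'evy measures.
{\em Journal of Functional Analysis}, 263:3306--3332.

\bibitem[Nickl et~al., 2016]{nrst2016}
Nickl, R., Rei{\ss}, M., S\"ohl, J., and Trabs, M. (2016).
High-frequency Donsker theorems for L\'evy measures.
{\em Probability Theory and Related Fields}, 164:61--108.

\bibitem[Nickl and S\"ohl, 2019]{ns2019}
Nickl, R. and S\"ohl, J. (2019).
Bernstein--von Mises theorems for statistical inverse problems II: compound Poisson processes.
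{\em Electronic Journal of Statistics}, 13:3513--3571.

\bibitem[Rivoirard and Rousseau, 2012]{rr2012}
Rivoirard, V. and Rousseau, J. (2012).
Bernstein--von Mises theorem for linear functionals of the density.
{\em The Annals of Statistics}, 40:1489--1523.

\bibitem[Tanner and Wong, 1987]{tw1987}
Tanner, M.~A. and Wong, W.~H. (1987).
The calculation of posterior distributions by data augmentation.
{\em Journal of the American Statistical Association}, 82:528--540.

\bibitem[Ueltzh\"ofer and Kl\"uppelberg, 2011]{uk2011}
Ueltzh\"ofer, F. A.~J. and Kl\"uppelberg, C. (2011).
An oracle inequality for penalised projection estimation of L\'evy densities from high-frequency observations.
{\em Journal of Nonparametric Statistics}, 23:967--989.

\bibitem[Wang and Martin, 2021]{wang2021}
Wang, Z. and Martin, R. (2021).
Gibbs posterior inference on a L\'evy density under discrete sampling.
{\tt arXiv:2109.06567}.

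\end{thebibliography}

\end{document}
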